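# Exact complexity of proximal point methods in fixed dimension under quadratic growth and small regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study deterministic methods that minimize a continuous, possibly nonconvex function satisfying $f-f^*\ge\alpha\,\mathrm{dist}(\cdot,X)^2$, using only exact solutions of proximal subproblems with parameter $\mu$. An over-relaxed proximal step reduces the distance to the solution set $X$ by the factor $w=\mu/(2\alpha)$. For $w\le 1/250$ and $n\ge3$, we construct for each method a single function on $\mathbb R^n$, with initial distance at most 1, on which the distance after $k$ subproblems is at least $w^k$ for every $k$. Thus the dimension-free bound is attained exactly in $\mathbb R^3$, with no limit on the number of iterations. Both the third dimension and multiple minimizers are needed. When $w<1$ and $\alpha$, $f^*$ are known, a strictly better linear rate is possible in the plane, and for a unique minimizer the bound $w^N$ is optimal if and only if $n\ge N+1$. For adaptively chosen parameters with $\sum w_k\le1/32$, the bound $\prod w_k$ is optimal within a factor 2 when $n\ge2$.

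**Keywords** Proximal point · Multiple minima · Quadratic growth · Oracle complexity · Lower bounds

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuous, with minimum value $f^*$ attained on a nonempty set $X$, and let $d(x)$ be the distance from $x$ to $X$. Our only structural assumption is the error bound

$$f(x)-f^*\ge\alpha\, d(x)^2,\qquad \alpha>0. \tag{1.1}$$

The proximal subproblem at $x_k$ is to find

$$y_k\in\arg\min\Big\{f(y)+\frac{\mu_k}{2}\|y-x_k\|^2: y\in\mathbb R^n\Big\}, \tag{1.2}$$

and the classical proximal point method [8, 11] takes $x_{k+1}=y_k$.

Put $w_k=\mu_k/(2\alpha)$. Hager and Zhang [6, Theorem 3.1] show that if $\sup w_k<1/3$, then a local form of (1.1) yields

$$d(x_{k+1})\le\frac{2w_k}{1-w_k}\,d(x_k) \tag{1.3}$$

near $X$. Their theorem requires no derivatives, no convexity, and no structure of $X$. We ask how far (1.3) can be improved when the solutions of (1.2) may be used in any way at all.

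Replacing $f$ by $(f-f^*)/\alpha$, we take $f^*=0$ and $\alpha=1$, so that the objective in (1.2) is $f(y)+w_k\|y-x_k\|^2$. Let $\mathcal F_n$ be the class of continuous functions on $\mathbb R^n$ with minimum value 0, $f\ge d^2$, and $d(0)\le1$. The *reply* to the *query* $x_k$ is a pair $(y_k,\varphi_k)$, where $y_k$ is any solution of (1.2) and $\varphi_k=f(y_k)$. A *method* is a deterministic rule that selects each $x_k$ from the preceding replies. In particular, it may use $\alpha$ and $f^*$.

For a constant parameter $w_k=w\in(0,1)$, define

$$E_n(N)=\inf_{\text{methods}}\ \sup\ d(x_N),$$

where the supremum is over $f\in\mathcal F_n$ and all admissible replies. Let $U_n(N)$ be the same quantity for functions with a unique minimizer. The over-relaxed iteration

$$x_{k+1}=y_k+w_k(y_k-x_k),\qquad x_0=0, \tag{1.4}$$

gives $U_n(N)\le E_n(N)\le w^N$. We prove that

$$U_n(N)=w^N\iff n\ge N+1\qquad(0<w<1,\ N\ge1), \tag{1.5}$$

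$$E_n(N)=w^N\iff n\ge 3\qquad(0<w\le 1/250,\ N\ge3). \tag{1.6}$$

The main result is (1.6). With a unique minimizer, every subproblem uses up one dimension, and (1.4) ceases to be optimal once the dimensions run out. With multiple minimizers and small $w$, three dimensions never run out. Memory, extrapolation and localization sets then give no improvement in the worst case, not even in the constant. The lower bounds also apply to inexact subproblems under any acceptance criterion that admits exact solutions.

We now relate these results to earlier work. Liao, Ding and Zheng [7] obtain linear convergence of the proximal point method under (1.1) for weakly convex functions whose growth dominates their nonconvexity. Domínguez Corella and Lê [1] study growth and proximal iterations at strict minimizers of nonconvex functionals. These results concern a particular iteration. Relaxed proximal steps are classical [4], and Tao and Yuan [13] give tight rates for them in the monotone setting. Our analysis of (1.4) uses the same elementary norm identity as that theory.

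Exact lower bounds for whole classes of methods are known for smooth convex minimization [2, 3] and for fixed-point iterations [10]. The closest to ours is due to Guille-Escuret, Goujaud, Ibrahim and Mitliagkas [5], who show that gradient descent is exactly optimal under a restricted secant inequality and an upper error bound, for $N\le n-1$ steps. All of these constructions need a dimension that grows with $N$. Like [5], we use the resisting oracle of Nemirovsky and Yudin [9], and the lower bound in (1.5) adapts the nested spheres of [5].

The proof of (1.6) requires a different construction. Each reply promises a minimizer in some ball, and different promises may be kept by different minimizers. We show that all the promises can be kept forever by passing among three geometric configurations. We know of no earlier lower bound for proximal methods that matches the dimension-free value for all $N$ in one fixed dimension.

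Section 2 contains the upper bound and two lemmas. Section 3 proves (1.5), and Sect. 4 proves (1.6). Section 5 treats parameters chosen during the run, as in the self-adaptive schemes of [6].

### 1.1 Notation

The norm is Euclidean. The open and closed balls with center $x$ and radius $\rho$ are $B(x,\rho)$ and $\bar B(x,\rho)$. Given a point $c$ and a unit vector $u$, the *cylindrical coordinates* of $q$ are $h=u^{\mathsf T}(q-c)$ and $r=\|q-c-hu\|$. With the $k$th query and reply we associate

$$\rho_k=\big(\varphi_k/w_k+\|y_k-x_k\|^2\big)^{1/2},\qquad \pi_k(q)=\rho_k^2-\|q-x_k\|^2,$$

$$B_k=B(x_k,\rho_k),\qquad D_k=\bar B(y_k,\sqrt{\varphi_k}).$$

Thus $\varphi_k=w_k\pi_k(y_k)$. We set $D_{-1}=\bar B(0,1)$ and call the balls $D_k$, $k\ge-1$, the *targets*.

## 2 Preliminaries

The optimal value of the $k$th subproblem is $w_k\rho_k^2$. Comparison with the points of $X$ shows that $B_k$ misses $X$, while (1.1) shows that $D_k$ meets $X$. These two facts give the upper bound.

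**Proposition 2.1** *Let $f\in\mathcal F_n$ and $x_k^+=y_k+w_k(y_k-x_k)$. Every $z\in D_k$ satisfies*

$$\|z-x_k^+\|^2+w_k\big(\|z-x_k\|^2-\rho_k^2\big)\le w_k^2\rho_k^2. \tag{2.1}$$

*Consequently $d(x_k^+)\le w_k\rho_k\le w_k\,d(x_k)$.*

*Proof* Dropping the subscripts, we have $x^+=(1+w)y-wx$, and hence

$$\|z-x^+\|^2+w\|z-x\|^2=(1+w)\big(\|z-y\|^2+w\|y-x\|^2\big)\le(1+w)w\rho^2.$$

This is (2.1). For the last assertion, take $z\in D_k\cap X$ and use $\rho_k\le d(x_k)\le\|z-x_k\|$. □

The next lemma recovers a function from a list of replies. It uses the concave quadratic minorants that define the proximal hull [12, Chap. 1].

**Lemma 2.2** *Consider a finite or infinite sequence $(x_k,w_k,y_k,\varphi_k)$ with $w_k>0$, $\varphi_k\ge0$, and $w_k$, $\rho_k$ bounded. Let $X$ be a closed set such that*

(I1) *$\varphi_j\ge w_k\pi_k(y_j)$ for all $j$ and $k$;*

(I2) *$X$ meets every target and misses every $B_k$.*

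*Then some $f\in\mathcal F_n$ has solution set $X$ and admits $(y_k,\varphi_k)$ as a reply to $x_k$ for every $k$.*

*Proof* Define

$$f(q)=\max\Big\{\mathrm{dist}(q,X)^2,\ \sup_k w_k\pi_k(q)\Big\}. \tag{2.2}$$

The functions $\max\{w_k\pi_k,0\}$ are uniformly bounded and uniformly Lipschitz, so $f$ is continuous. By (I2), its zero set is $X$, $d(0)\le1$, and $d(y_j)^2\le\varphi_j$. Then (I1) and $\varphi_j=w_j\pi_j(y_j)$ give $f(y_j)=\varphi_j$. Finally, $f(q)+w_k\|q-x_k\|^2\ge w_k\rho_k^2$ for all $q$, with equality at $y_k$. □

We also need to place a target at a prescribed point of a sphere.

**Lemma 2.3** *Let $0<v<1$, $\|p-x\|=\rho$, and $0<t\le v\rho$. Put $\pi(q)=\rho^2-\|q-x\|^2$ and*

$$u=\frac{p-x}{\rho},\qquad c=x+\sqrt{\rho^2-t^2}\,u,\qquad y=c-\delta u,\qquad \delta=t\sqrt{\frac{1-v}{1+v}}.$$

*In the cylindrical coordinates of $(c,u)$:*

(a) *$\|c-p\|\le vt$ and $\|y-p\|\le2t$.*

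(b) *Every point of $B(x,\rho)$ with $h\ge0$ has $r<t$ and $h<vt$.*

(c) *$\pi(y)>0$, and $\bar B(y,\sqrt{v\pi(y)})$ contains $\{r=t,\ h=0\}$ and $\bar B(c,2t/5)$.*

*Proof* Let $\xi=\sqrt{\rho^2-t^2}$. Then $\rho-\xi=t^2/(\rho+\xi)\le vt$ and $\delta\le t$, which gives (a). Since $B(x,\rho)=\{r^2+(h+\xi)^2<t^2+\xi^2\}$, part (b) follows. Next, $\pi(y)=t^2+2\xi\delta-\delta^2$ and $v\xi\ge t\sqrt{1-v^2}$, so

$$v\pi(y)-t^2-\delta^2=2v\xi\delta-(1-v)t^2-(1+v)\delta^2\ge0.$$

Together with $\sqrt{t^2+\delta^2}-\delta\ge(\sqrt2-1)t>2t/5$, this proves (c). □

## 3 Complexity with a unique minimizer

We begin with the case in which the dimension must grow with the number of subproblems.

**Theorem 3.1** *Let $0<w<1$ and $N\ge1$. Then $U_n(N)=w^N$ if $n\ge N+1$, and $U_n(N)<w^N$ if $n\le N$.*

*Proof* Suppose that $n\ge N+1$, and fix a method. For $k<N$ put

$$\xi_k=w^k\sqrt{1-w^2},\qquad s_k=\xi_k/(1+w),$$

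and put $s_N=w^N$. Start with $c_0=0$ and $V_0=\mathbb R^n$. Given $x_k$, $0\le k\le N$, choose a unit vector $u_k\in V_k$ such that the projection of $x_k-c_k$ on $V_k$ is $-b_ku_k$ with $b_k\ge0$. Define

$$p_k=c_k+s_ku_k,\qquad \psi_k=w(w^{2k}-s_k^2).$$

If $k<N$, reply with a pair $(p_i,\psi_i)$, $i\le k$, that minimizes $\psi_i+w\|p_i-x_k\|^2$. Then set $c_{k+1}=c_k+\xi_ku_k$ and $V_{k+1}=V_k\cap u_k^\perp$. The construction is possible because $\dim V_N\ge1$.

Let $X=\{p_N\}$, and note that $\psi_N=0$. The $u_i$ are orthonormal, so $\|p_j-c_k\|^2=w^{2k}-w^{2j}+s_j^2$ for $j\ge k$. Hence

$$\psi_j+w\|p_j-x_k\|^2=w\big(w^{2k}+\|x_k-c_k\|^2+2b_ku_k^{\mathsf T}(p_j-c_k)\big).$$

The inner product equals $s_k$ for $j=k$ and $\xi_k>s_k$ for $j>k$. Thus the $k$th reply is optimal among all the pairs $(p_j,\psi_j)$, $j\le N$. This gives (I1) and $p_N\notin B_k$. Also $\|p_N\|=1$ and

$$\|p_N-p_k\|^2=w^2s_k^2+w^{2k+2}=\psi_k\qquad(k<N),$$

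so (I2) holds. Since $\|p_N-x_N\|\ge s_N+b_N\ge w^N$, Lemma 2.2 and Proposition 2.1 give $U_n(N)=w^N$.

Conversely, suppose that $U_n(N)=w^N$, and consider the following method. Let $Z_0=\bar B(0,1)$, let $\bar B(x_k,R_k)$ be the smallest ball containing $Z_k$, and let $Z_{k+1}=(Z_k\cap D_k)\setminus B_k$. These compact sets contain the minimizer. Therefore $d(x_N)\le R_N$ and $\rho_k\le R_k$, while (2.1) gives $R_{k+1}\le w\rho_k$.

By assumption there is a sequence of runs along which $R_N\to w^N$. It follows that $R_k\to w^k$ and $\rho_k\to w^k$ for $k<N$. Pass to a subsequence along which each $Z_k$ converges in the Hausdorff metric. The smallest enclosing ball depends continuously on the set. So the limits, again denoted $Z_k$, are nested and have smallest enclosing balls $\bar B(x_k,w^k)$. If $S_k$ is the boundary of this ball, then $Z_{k+1}\subset S_k$.

Put $g_k(q)=\|q-x_k\|^2-w^{2k}$, and let $A_k$ be the affine subspace on which $g_0=\dots=g_k$, with $A_0=\mathbb R^n$. It contains $Z_k\cap S_k$. The center of a smallest enclosing ball lies in the convex hull of the contact points, so $x_k\in A_k$.

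For $k\ge1$, the spheres $S_{k-1}$ and $S_k$ meet and have different radii. Hence $x_{k-1}$ and $x_k$ are distinct points of $A_{k-1}$, and $g_k-g_{k-1}$ is not constant on $A_{k-1}$. It follows that $\dim A_N=n-N$. Since $A_N$ contains both $x_N$ and a point of $S_N$, we obtain $n-N\ge1$. □

## 4 Complexity with multiple minimizers

The preceding dimension count relies on one point lying in all the targets. Without that requirement, the lower bound persists indefinitely.

**Theorem 4.1** *Let $n\ge3$ and $0<w\le1/250$. For every method, there are a function $f\in\mathcal F_n$ and admissible replies such that*

$$d(x_k)\ge w^k\qquad\text{for all }k\ge0.$$

*In particular, $E_n(N)=w^N$ for every $N$.*

*Proof* We construct the replies one at a time, with $\rho_k\ge w^k$. A set is *free* if it misses all the balls $B_i$ constructed so far. A target $D$ is *protected at scale $t$* if one of the following holds.

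(P1) $D$ contains a free closed ball of radius $2t$.

(P2) In the cylindrical coordinates of some $(c,u)$, the target $D$ contains $\{r=t,\ h=0\}$ and $\bar B(c+tu/5,\,t/10)$, and the set
$$W=\{r\le2t,\ 0\le h\le3t\}\setminus\{r<t,\ h<t/10\}$$
is free.

(P3) There are numbers $\ell>0$ and $\sigma\ge10t$, and a path in $D$ whose endpoints are at least $\ell$ apart, with the following property. For each point $a$ of the path, there is a closed ball $Q_a\subset\bar B(a,\sqrt{\sigma\ell/8})$ of radius $\sigma$ such that $\mathrm{conv}(\{a\}\cup Q_a)$ is free.

In (P3), the inclusion forces $\sigma\le\sqrt{\sigma\ell/8}$, and so

$$10t\le\sigma\le\sqrt{\sigma\ell/8}\le\ell/8. \tag{4.1}$$

In each case, $D$ contains two free points at distance at least $2t$.

The induction hypothesis is that after $k$ replies, (I1) holds and every target is protected at scale $t=w^k$. For $k=0$, the unit ball satisfies (P2) with $c=0$. Assume the hypothesis for some $k$, fix one configuration (P1), (P2) or (P3) for each target, and let $x=x_k$ be the next query. In Steps 1–3, "free" refers to $B_0,\dots,B_{k-1}$.

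*Step 1: The new ball.* Call $p$ *clear* if $\bar B(p,4wt)$ is free. The clear points form a closed set containing all points of large norm. Define

$$R_1=\min\{\|p-x\|: p\text{ is clear},\ \|p-x\|\ge t\},$$

$$R_2=\min_{0\le i<k}\big(\varphi_i/w+\|y_i-x\|^2\big)^{1/2},$$

where an empty minimum is $+\infty$. Protected targets have radius at least $t$, so $R_2\ge t$.

For a target $D$ of type (P3), follow its path from each endpoint until the distance from that endpoint first equals $\ell/4$. This gives two subpaths at distance at least $\ell/2$ from each other. Label them $A$ and $A'$ so that

$$R_D:=\mathrm{dist}(x,A)\ge\mathrm{dist}(x,A').$$

The triangle inequality gives $R_D\ge\ell/4>t$. Let $R_3$ be the least of the numbers $R_D$, and set

$$\rho=\min\{R_1,R_2,R_3\}\ge t,\qquad B=B(x,\rho),\qquad \pi(q)=\rho^2-\|q-x\|^2.$$

The reply will satisfy $\varphi_k=w\pi(y_k)$, so that $\rho_k=\rho$ and $B_k=B$.

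We use two observations. The first is:

$$\text{If }\rho>t,\text{ then }B\text{ misses every segment of length }2t\text{ consisting of clear points.} \tag{4.2}$$

Indeed, no clear point has its distance from $x$ in $[t,\rho)$. By connectedness, the segment lies either outside $B$ or inside the open ball $B(x,t)$, and it is too long for the latter.

For the second, given $Q=\bar B(p,s)$, let $Q^-=\bar B(p+3se/4,\,s/4)\subset Q$. Here $e$ is the unit vector pointing from $x$ to $p$, chosen arbitrarily if $p=x$. Then

$$\|q-x\|\ge\|p-x\|+s/2\qquad\text{for all }q\in Q^-. \tag{4.3}$$

*Step 2: The old targets.* We show that each old target is protected at scale $wt$ once $B$ is added.

Suppose that (P1) holds with the ball $Q=\bar B(p,2t)$. If $\rho=t$, then $Q^-$ misses $B$ by (4.3). If $\rho>t$, note that all points of $\bar B(p,t)$ are clear. So $p\notin B$ by (4.2), and again $Q^-$ misses $B$. Its radius is $t/2\ge2wt$, which gives (P1).

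Suppose that (P2) holds and $\rho>t$. The segment $\{r=0,\ t/5\le h\le11t/5\}$ consists of clear points, because its closed $t/10$-neighborhood lies in $W$. By (4.2), the center of the free ball $Q=\bar B(c+tu/5,\,t/10)$ is outside $B$. Hence $Q^-$ misses $B$. Its radius is $t/40\ge2wt$, which gives (P1).

Suppose that (P2) holds and $\rho=t$. Since $n\ge3$, the unit vectors $e\perp u$ with $e^{\mathsf T}(x-c)\le0$ include half of a great circle. This is the only use of the dimension. The corresponding points $a=c+te$ form a path in $D$ whose endpoints are at distance $\ell=2t$. Put

$$\sigma=t/25,\qquad Q_a=\bar B(a+\sigma(e+u),\,\sigma).$$

Then $\sigma\ge10wt$ and $(1+\sqrt2)\sigma\le t/10=\sqrt{\sigma\ell/8}$. Both $a$ and $Q_a$ lie in the convex set

$$\{q\in\bar B(a,t/10):\ e^{\mathsf T}(q-c)\ge t,\ u^{\mathsf T}(q-c)\ge0\}.$$

This set is contained in $W$. It misses $B$ because $e^{\mathsf T}(q-x)\ge t$ on it. Thus (P3) holds at scale $wt$.

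Finally, suppose that (P3) holds. We claim that

$$\mathrm{conv}(\{a\}\cup Q_a^-)\cap B=\emptyset\qquad\text{for all }a\in A. \tag{4.4}$$

If $\rho\le\ell/8$, this follows from (4.1) and $\|a-x\|\ge R_D\ge\ell/4$. If $\rho>\ell/8$, then $\rho>t$. The points within distance $t$ of the center of $Q_a$ are clear, so this center is outside $B$ by (4.2). For $q\in Q_a^-$, (4.3) then gives

$$\pi(q)\le-\rho\sigma\le-\sigma\ell/8\le-\|q-a\|^2.$$

Also $\pi(a)\le0$, since $\rho\le R_D$. For $\theta\in[0,1]$, the identity

$$\pi(a+\theta(q-a))=(1-\theta)\pi(a)+\theta\pi(q)+\theta(1-\theta)\|q-a\|^2 \tag{4.5}$$

shows that $\pi\le0$ on the segment from $a$ to $q$. This proves (4.4).

Now use the path $A$ and the balls $a+(Q_a^--a)/16$. The new parameters are $\ell'=\ell/4$ and $\sigma'=\sigma/64\ge10wt$. Since $\sqrt{\sigma'\ell'/8}=\sqrt{\sigma\ell/8}/16$, (P3) holds at scale $wt$.

*Step 3: The reply.* Because $\rho\le R_2$, we have $\varphi_i\ge w\pi(y_i)$ for $i<k$. It remains to choose $y_k$ so that $\pi(y_k)\ge\pi_i(y_k)$ for $i<k$, and so that $D_k$ is protected at scale $wt$.

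If $\rho=R_2$, repeat an earlier reply at which $R_2$ is attained. The inequalities hold by the induction hypothesis, and the target is covered by Step 2.

If $\rho=R_1<R_2$, let $p$ be a clear point with $\|p-x\|=\rho$. Apply Lemma 2.3 with $v=w$ and with $wt$ in place of $t$, and take $y_k=y$. By part (a) and the inequality $\sqrt{13}+w<4$, both $y_k$ and the cylinder $\{r\le2wt,\ 0\le h\le3wt\}$ lie in the free ball $\bar B(p,4wt)$. In particular, $\pi_i(y_k)\le0<\pi(y_k)$ for $i<k$. Parts (b) and (c) show that $D_k$ satisfies (P2) at scale $wt$.

In the remaining case, $\rho=R_D$ for a target of type (P3). There are then points $a\in A$ and $b\in A'$ with

$$\pi(a)=0,\qquad\pi(b)\ge0,\qquad\|b-a\|\ge\ell/2.$$

Take $y_k=a+(w/5)(b-a)$. Since $a$ and $b$ are free, the affine function $\pi-\pi_i$ is nonnegative at both points, and therefore at $y_k$. By (4.5),

$$\varphi_k=w\pi(y_k)\ge\frac{4w^2}{25}\|b-a\|^2.$$

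Hence $\sqrt{\varphi_k}-\|y_k-a\|\ge w\|b-a\|/5\ge w\ell/10$, and $D_k$ contains $\bar B(a,w\ell/10)$. By (4.1), $D_k$ therefore contains the ball $a+(4w/5)(Q_a^--a)$. This ball is free, misses $B$ by (4.4), and has radius $w\sigma/5\ge2wt$. Thus $D_k$ satisfies (P1) at scale $wt$, and the induction is complete.

*Step 4: The function.* We first check that the radii are bounded. Since $\rho_k\le R_1$, each point of $B_k$ lies either in $B(x_k,w^k)$ or within $4w^{k+1}$ of an earlier ball. Applying this repeatedly, and using $4\sum_{j>i}w^{j+1}\le w^i$, we get

$$B_k\subset\bigcup_{i\le k}B(x_i,2w^i).$$

These balls cover a diameter of $B_k$, so $\rho_k\le2/(1-w)$.

For each target $D$, the sets $D\setminus(B_0\cup\dots\cup B_k)$ are nonempty, compact and nested. Choose a point in their intersection, and let $X$ be the closure of the set of chosen points. The balls $B_k$ are open, so (I2) holds. Lemma 2.2 provides $f$, and $d(x_k)\ge\rho_k\ge w^k$ for every $k$. The matching upper bound is Proposition 2.1. □

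In the plane, the set $\{r=t,\ h=0\}$ consists of two points, and one query can decide between them. This gives the other half of (1.6).

**Theorem 4.2** *Let $n\le2$ and $0<w<1$. There is an $\epsilon>0$, depending only on $w$, such that*

$$E_n(N)\le(1-\epsilon)^{\lfloor N/3\rfloor}w^N\qquad\text{for all }N.$$

*Proof* It suffices to treat $N=3$. The procedure can then be repeated after a translation and a scaling, with (1.4) used for the leftover steps. All constants below depend only on $w$.

Query $x_0=0$ and $x_1=x_0^+$. If $\rho_1\le(1-\epsilon)w$, take $x_2=x_1^+$ and $x_3=x_2^+$. Proposition 2.1 gives $d(x_3)\le(1-\epsilon)w^3$.

Otherwise, let $z\in D_0\cap X$. We have $\|z-x_1\|\ge\rho_1>(1-\epsilon)w$, $\|z\|\ge\rho_0$, and $\rho_0\le1$. By (2.1),

$$\|z-x_1\|^2=w^2+O(\epsilon),\qquad \|z\|^2=1+O(\epsilon).$$

For small $\epsilon$, it follows that $L=\|x_1\|$ lies in $[(1-w)/2,\,3]$. The component of $z$ along $x_1$ is therefore $a+O(\epsilon)$, where $a=(L^2+1-w^2)/(2L)$. When $n=2$, the square of its other component is $1-a^2+O(\epsilon)$. Hence $z$ lies within $C\sqrt\epsilon$ of one of two points $p_+$, $p_-$ computable from $x_1$.

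Query $x_2=p_+$. If $\rho_2\le C\sqrt\epsilon$, take $x_3=x_2^+$. If not, then $d(p_+)>C\sqrt\epsilon$, and we take $x_3=p_-$. In both cases $d(x_3)\le C\sqrt\epsilon$, which is at most $(1-\epsilon)w^3$ for small $\epsilon$. □

*Remark* The lower bounds in (1.5) and (1.6) remain valid if the method receives the entire solution set of each subproblem. To see this, fix $N$ and $\epsilon\in(0,1)$. Run the construction with $w'=(1-\epsilon)w$ up to the query $x_N$, so that $X$ is finite. When a point $y_i$ first occurs, lower its value to a number $\tilde\varphi_i\in[(1-\epsilon)\varphi_i,\varphi_i)$, making each decrease strictly smaller than all earlier ones. In response to $x_k$, report all points attaining

$$m_k=\min_{i\le k}\big(\tilde\varphi_i+w'\|y_i-x_k\|^2\big),$$

with the values $\tilde\varphi_i/(1-\epsilon)$. By (I1) and (I2), the points that first occur later, and the points of $X$, give values strictly above $m_k$. Let $Y$ be the set of reported points, and define $f$ by

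$$(1-\epsilon)f(q)=\max\Big\{(1-\epsilon)d(q)^2,\ \max_k\big(m_k-w'\|q-x_k\|^2\big)\Big\}+\mathrm{dist}(q,X\cup Y).$$

Then $f\in\mathcal F_n$, and the reported sets are exactly the solution sets of the subproblems with parameter $w$. The error is at least $((1-\epsilon)w)^N$, and we let $\epsilon\to0$.

## 5 Self-adaptive regularization

We now allow the method to choose $w_k>0$, as well as $x_k$, from the earlier replies. This includes rules based on the vector $\mu_{k-1}(x_{k-1}-y_{k-1})$, which is $\nabla f(y_{k-1})$ when $f$ is smooth. Iteration (1.4) guarantees $d(x_N)\le\prod_{k<N}w_k$. When the parameters have a small sum, little more is possible, even in the plane.

**Theorem 5.1** *Let $n\ge2$ and $N\ge1$. For every method with adaptive parameters, there are a function $f\in\mathcal F_n$ with a unique minimizer and admissible replies such that*

$$d(x_N)\ge\prod_{k<N}v_k(1-16v_k),\qquad v_k=\min\{w_k,1/32\},$$

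*where the $w_k$ are the parameters selected in that run. If $\sum_{k<N}w_k\le1/32$, then $d(x_N)\ge\frac12\prod_{k<N}w_k$.*

*Proof* We may take $n=2$. In higher dimensions, add the squared norm of the other coordinates to $f$. The subproblems then separate, and the added part carries no information.

We maintain (I1) and a closed isosceles triangle $T$, with base $2t$ and height $t/3$, that lies in all the targets and misses all the balls $B_i$. Initially $t=1$ and the base is a diameter of $D_{-1}$.

Given $x=x_k$ and $w_k$, write $v=v_k$. One endpoint $a$ of the base satisfies $\|a-x\|\ge t$. Half the angle of $T$ at $a$ has sine greater than $0.16$, and the inradius of $T$ exceeds $0.16t$. So the bisector at $a$ contains a point $p$ with $\bar B(p,2vt)\subset T$ and $\|p-a\|\le13vt$.

Put $\rho=\|p-x\|$ and $t'=v(1-13v)t\le v\rho$, and apply Lemma 2.3 with $t'$ in place of $t$. Consider the triangle whose vertices are the two points $\{r=t',\ h=0\}$ and $c+t'u/3$. By part (a), this triangle and $y$ lie in $\bar B(p,2vt)\subset T$. By part (c), the triangle lies in $\bar B(y,\sqrt{w_k\pi(y)})$. By part (b), its portion $T'$ with $h\ge vt'$ misses $B(x,\rho)$. The triangle $T'$ is similar to $T$, with half-base

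$$(1-3v)t'\ge v(1-16v)t.$$

If an earlier reply satisfies $\varphi_i+w_k\|y_i-x\|^2\le w_k\rho^2$, repeat one that minimizes the left side. Then $B_k\subset B(x,\rho)$, no new target appears, and (I1) persists. Otherwise reply with $(y,w_k\pi(y))$. Since $y\in T$, we have $\pi_i(y)\le0$ for $i<k$, so (I1) persists again. In both cases, replace $T$ by $T'$.

After $N$ replies, let $X$ consist of an endpoint of the base farthest from $x_N$, and apply Lemma 2.2. The last assertion follows from $\prod(1-16w_k)\ge1-16\sum w_k$. □

## 6 Final discussion

Under quadratic growth alone, over-relaxation replaces the factor $2\mu/(2\alpha-\mu)$ in (1.3) by $\mu/(2\alpha)$. For $\mu\le\alpha/125$ and $n\ge3$, Theorem 4.1 shows that no deterministic method based on the same subproblems has a smaller worst-case error after any number of steps. Theorems 3.1 and 4.2 show that this conclusion fails for a unique minimizer in any fixed dimension, and for multiple minimizers in the plane. The hard functions are in general nonsmooth and nonconvex, so the bounds do not address the smooth convex setting of [6, Sect. 4]. They also do not cover randomized methods.

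The constant $1/250$ has not been optimized, but some restriction on $w$ is necessary in each fixed dimension. Cover the unit ball by $K$ balls of radius $1/2$, query their centers, and take the step (1.4) from the query with the smallest $\rho_k$. Proposition 2.1 gives $E_n(K)\le w/2$, which is less than $w^K$ when $w$ is close to 1. We do not know whether every $w<1$ admits a finite dimension $n(w)$ in which $E_{n(w)}(N)=w^N$ for all $N$.
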